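\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hmargin=1in,vmargin=.85in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\NC}{\mathcal{NC}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\lag}{\langle}
\newcommand{\rag}{\rangle}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bin}{Bin}

\begin{document}
\title{\bf Neural Collapse for Shallow Neural Networks:\\ A Short Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neural collapse ($\NC$) describes a trained classifier whose last-layer features are constant on each class and symmetrically arranged across classes. Hong and Ling proved that a two-layer ReLU network has a collapsed global minimizer on a Gaussian mixture in $\RR^d$, with $K$ classes of $n$ points, in two regimes: when the signal-to-noise ratio (SNR) is high and $d$ is slightly above $n$, and when the SNR is arbitrary and $d$ is slightly above $(K+1)n/2$. We give a short, self-contained proof of this theorem. The first regime follows from one orthogonal projection and one moment of a beta distribution. The second follows from Pascal's recursion for random half-spaces. No Johnson--Lindenstrauss estimate, Gaussian comparison inequality or convex duality is needed. The proof also weakens the dimension requirement in the first regime from $d-n\gtrsim K^2\log n$ to $d-n\gtrsim K+\log n$. We include short proofs of the companion theorems on nonnegative unconstrained features and on three-layer networks.
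\end{abstract}

\section{Introduction}

Classifiers trained long after they fit their data tend to develop a simple geometry in the last layer. Papyan, Han and Donoho~\cite{PHD20} named this phenomenon neural collapse. For balanced classes, it includes three properties:
\begin{itemize}
\item $\NC_1$: all samples of a class have the same feature vector;
\item $\NC_2$: the centered class features are the vertices of a regular simplex;
\item $\NC_3$: the classifier weights are proportional to the centered class features.
\end{itemize}

Much of the theory treats the features as free variables. Global minimizers of this unconstrained feature model are collapsed~\cite{FHLS21,LS22,ZDZ21}. If the features must be nonnegative, as they are after a ReLU, the class features become orthogonal~\cite{DTNH24,NLL23,TB22}. Such results do not involve the inputs. Hong and Ling~\cite{HL} brought the inputs back by asking when a shallow ReLU network can realize the optimal features on a given dataset. Other work that accounts for the data studies gradient flow, in the mean-field regime~\cite{WM25} or on orthogonally separable inputs~\cite{MZV25}.

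The main result of~\cite{HL} on two-layer networks concerns the Gaussian mixture model (GMM). It is Theorem~2.4 there, and Theorem~2.3 there is its two-class form.\footnote{All theorem numbers and comparisons refer to the arXiv version of~\cite{HL}.} The only earlier proof we know is the original one, which has three branches. For two classes, it solves a fractional optimization problem and applies a Johnson--Lindenstrauss lemma for angles. For $K$ classes at high SNR, it inverts a randomly projected Gram matrix and applies a Johnson--Lindenstrauss lemma for singular values. For arbitrary SNR, it combines hyperplane separation, Gordon's min--max inequality and Gaussian concentration. This suggests a question:
\begin{equation}
\text{\em Can the $\NC$ on Gaussian mixtures be established without these tools?}\tag{Question}
\end{equation}

We show that it can. Our contribution has three parts. (a) At high SNR, we choose a direction that separates the means \emph{before} looking at the noise, and project it in a way that multiplies its inner products with all the means by the same scalar. No angle or singular value is distorted, and only that scalar has to be estimated. The same argument covers two classes and $K$ classes. (b) For arbitrary SNR, we observe that the probability estimated in~\cite{HL} by Gordon's inequality is the one computed exactly by Wendel~\cite{W62}. We include the few lines that prove his formula. Together, (a) and (b) remove the need for all six auxiliary results in the appendix of~\cite{HL}. (c) We give direct proofs of Theorems~2.1 and~2.5 of~\cite{HL}, on nonnegative features and three-layer networks. The former is needed to make the main proof self-contained. The generalization bounds of~\cite{HL} are a separate topic and are not treated here.

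We keep several ideas from~\cite{HL}: the reduction to linear feasibility, the use of the kernel of one class's noise matrix, the union bound over the other samples, and the rescaling of a direction orthogonal to the means. Other sources are credited after the relevant statements.

\subsection{Notation}
We write $I_K$ for the identity matrix, $e_k$ for its columns, $\bone_K$ for the all-ones vector, and $C_K=I_K-\bone_K\bone_K^\top/K$. Inequalities between vectors or matrices, and the ReLU $x_+=\max\{x,0\}$, are understood entrywise. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\lag A,A'\rag=\Tr(A^\top A')$. The number of heads in $m$ fair coin tosses is denoted by $\Bin(m)$.

\subsection{Organization}
Section~\ref{s:main} describes the model, states the theorems and compares them with those of~\cite{HL}. Section~\ref{s:proof} contains the proofs. Wendel's formula is proved in the appendix.

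\section{Preliminaries and main theorems}\label{s:main}

There are $K\geq2$ classes of $n\geq2$ points each, and $N=Kn$. The data matrix is $X=[X_1,\dots,X_K]\in\RR^{d\times N}$, where $X_k$ has columns $x_{k1},\dots,x_{kn}$. The label matrix is $Y=I_K\otimes\bone_n^\top$. Fix a width $D\geq K$ and parameters $\lambda_W,\lambda_H>0$. A classifier $W\in\RR^{D\times K}$ and a feature matrix $H=[h_{ki}]\in\RR^{D\times N}$ have regularized risk
\begin{equation}\label{eq:risk}
R_N(W,H)=\frac1N\sum_{k,i}\ell(W^\top h_{ki},e_k)+\frac{\lambda_W}{2}\|W\|_F^2+\frac{\lambda_H}{2}\|H\|_F^2 .
\end{equation}
A two-layer network has $H=(W_1^\top X)_+$, and a three-layer network has $H=(W_2^\top(W_1^\top X)_+)_+$. In the unconstrained positive feature model, $H$ ranges over all nonnegative matrices. The class means of the features are the columns of $\bar H=HY^\top/n$.

We treat two losses together. To each we attach an orthogonal projection $P$, its rank $r$, and a strictly convex function $\phi$:
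\[
\begin{array}{l|c|c|c|c}
 & \ell(z,e_k) & P & r & \phi(t)\\ \hline
\text{cross-entropy} & \log\sum_{j}e^{z_j}-z_k & C_K & K-1 & \log(1+(K-1)e^{-t})\\
\ell_2\text{-loss} & \frac12\|z-e_k\|^2 & I_K & K & \frac12(1-t)^2
\end{array}
\]

\begin{definition}[\bf Occurrence of neural collapse]
The $\NC$ occurs for a network if some global minimizer of its risk satisfies $H=\bar HY$, $\bar H^\top\bar H\propto I_K$ and $W^\top W\propto P$.
\end{definition}
For cross-entropy this is~\cite[Definition 2.1]{HL}. For the $\ell_2$-loss it is the configuration in~\cite[Theorem 2.1(b)]{HL}.

\subsection{$\NC$ under unconstrained positive features}

Set $\lambda=\sqrt{\lambda_W\lambda_H}$ and $\rho=\sqrt{N\lambda_H/(r\lambda_W)}$. The strictly convex function $\psi(t)=\phi(t)+\lambda\sqrt{Nr}\,|t|$ has a unique minimizer $a\geq0$. Differentiation gives
\[
a=\log\max\Big\{1,\ (K-1)\Big(\frac{1}{\lambda\sqrt{N(K-1)}}-1\Big)\Big\}
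\qquad\text{and}\qquad a=(1-\sqrt nK\lambda)_+
\]
for cross-entropy and the $\ell_2$-loss respectively.

\begin{theorem}[\bf Minimizers with positive features]\label{thm:upfm}
The global minimizers of~\eqref{eq:risk} over all $W$ and all $H\geq0$ are exactly the pairs with
\begin{equation}\label{eq:min}
H=\bar HY,\qquad \bar H\geq0,\qquad \bar H^\top\bar H=\frac a\rho I_K,\qquad W=\rho\bar HP.
\end{equation}
In particular, they satisfy $W^\top W=\rho aP$ and $W^\top H=aPY$.
\end{theorem}
This is~\cite[Theorem 2.1]{HL}; see also~\cite{DTNH24,NLL23}. The proof in~\cite{HL} uses a semidefinite relaxation for cross-entropy and singular value thresholding for the $\ell_2$-loss. Ours is a condensed form of the Jensen-type arguments of~\cite{DTNH24,FHLS21,LS22,ZDZ21}, and we claim no new idea for it.

As in~\cite{HL}, consider for each class $k$ the linear system
\begin{equation}\label{eq:feas}
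X_k^\top\beta_k=\bone_n,\qquad X_j^\top\beta_k\leq0\quad(j\neq k).
\end{equation}
Suppose all $K$ systems are solvable, and take $W_1=\sqrt{a/\rho}\,[\beta_1,\dots,\beta_K,0,\dots,0]$. Then $(W_1^\top X)_+$ is $\sqrt{a/\rho}\,Y$ padded with zero rows. With $W=\rho\bar HP$, the network attains the minimum of~\eqref{eq:risk} over all $H\geq0$. Hence \emph{the $\NC$ occurs, and every global minimizer of the network satisfies~\eqref{eq:min}}.

\subsection{$\NC$ and SNR for Gaussian mixtures}

Under the GMM,
\[
X_k^\top=\bone_n\mu_k^\top+\sigma Z_k,\qquad 1\leq k\leq K,
\]
where $\sigma>0$ and $Z_1,\dots,Z_K\in\RR^{n\times d}$ are independent matrices with i.i.d.\ standard normal entries. Let $\Pi=[\mu_1,\dots,\mu_K]^\top$ and
\[
\delta:=\Pr\big(\text{the system~\eqref{eq:feas} has no solution for some }k\big).
\]
The $\NC$ occurs for the two-layer network with probability at least $1-\delta$. The following is the main theorem.

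\begin{theorem}[\bf Neural collapse for Gaussian mixtures]\label{thm:gmm}
Let $0<\eps<1$.
\begin{enumerate}[(a)]
\item If $\Pi$ has rank $K$, $d-n\geq\eps^{-1}(K+4\log(Kn))$, and
\[
\sigma\leq\frac{1-\eps}{2}\sqrt{\frac{d-n}{d\log(Kn)}}\cdot\frac{\sigma_{\min}(\Pi)}{\sqrt{K-1}},
\]
then $\delta\leq3/n$.
\item For any means and any $\sigma$, if
\[
\frac dn\geq\frac{K+1}{2}+2\sqrt{\frac{(K-1)\log n}{n}}+\frac Kn,
\]
then $\delta\leq Kn^{-8}$.
\item If $d\geq Kn$, then $\delta=0$.
\item Let $K=2$, and let $\theta\in[0,\pi]$ be the angle between the nonzero means. Put $\kappa=1$ if $\cos\theta\leq0$, and $\kappa=\sin\theta$ otherwise. If $d-n\geq\eps^{-1}(2+4\log n)$ and
\[
\sigma\leq\frac{1-\eps}{2}\sqrt{\frac{d-n}{d\log n}}\cdot\kappa\min\{\|\mu_1\|,\|\mu_2\|\},
\]
then $\delta\leq6/n$.
\end{enumerate}
\end{theorem}

Parts (a)--(c) contain the corresponding parts of~\cite[Theorem 2.4]{HL}. With $\eps=1/2$, part (a) has the same noise condition, and needs only $d-n\geq2K+8\log(Kn)$ in place of $d-n\geq CK^2\log n$. Part (b) drops a term $2n^{-1}\log n$ from the hypothesis. The failure probability $O(n^{-1})$ proved for that part in~\cite{HL} is $1/n$ per class, hence $K/n$ in total, whereas ours is $n^{-8}$ per class.

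Parts (c) and (d) contain~\cite[Theorem 2.3]{HL}. That theorem assumes $d-n>C\eps^{-2}\log n$. With $\eta=4\eps/(1-\eps)^2$, its angular factor is $1$ when $\cos\theta<-\eta$, and $\sqrt{1-(|\cos\theta|+\eta)^2}$ when $\cos\theta>-\eta$. In each case the factor is at most $\kappa$.

Parts (a) and (d) are instances of one estimate. We say that the means have \emph{margin} $\gamma>0$ if, for each $k$, their span contains a unit vector $w_k$ with
\begin{equation}\label{eq:margin}
\lag\mu_k,w_k\rag\geq0,\qquad \lag\mu_j,w_k\rag\leq-\gamma\quad(j\neq k).
\end{equation}

\begin{proposition}[\bf Two bounds on the failure probability]\label{prop:bounds}
Let $m=(K-1)n$ and $q=d-n-K$, and assume $q\geq1$.
\begin{enumerate}[(i)]
\item If the means have margin $\gamma$, then $\delta\leq Km\,e^{1-\tau}$, where $\tau=\dfrac{q}{2(1+d\sigma^2/\gamma^2)}$.
\item For arbitrary means, $\delta\leq K\,\Pr(\Bin(m-1)\geq q)$.
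\end{enumerate}
\end{proposition}

The proof of (i) uses the classical beta law for the squared length of a random projection; see, e.g.,~\cite{FM90}. Projecting away within-class noise is also the idea behind data piling~\cite{AM10}. The simplification here comes from the choice of the space in which we project. Part (ii) rests on the half-space count of Schl\"afli, Wendel~\cite{W62} and Cover~\cite{C65}, which has also been applied to the injectivity of ReLU layers~\cite{MBB23}.

\subsection{$\NC$ for three-layer networks}

If the output $(W_1^\top X)_+$ of the first layer has rank $N$, then~\eqref{eq:feas} is solvable with this matrix in place of $X$. The $\NC$ then occurs for the three-layer network. Define
\[
\varphi(z)=(X^\top z)_+,\qquad H_\infty=\E\,\varphi(z)\varphi(z)^\top,\qquad z\sim\mathcal N(0,I_d).
\]

\begin{theorem}[\bf Neural collapse with a random first layer]\label{thm:three}
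Let the columns of $X$ be pairwise non-parallel unit vectors. Then $\lambda_0:=\lambda_{\min}(H_\infty)>0$. If $W_1\in\RR^{d\times d_1}$ has i.i.d.\ $\mathcal N(0,1/d_1)$ entries and
\[
d_1\geq4N\big(1+\|X\|^2/\lambda_0\big),
\]
then with probability at least $1-e^{-N}$ the matrix $(W_1^\top X)_+$ has rank $N$, and the $\NC$ occurs.
\end{theorem}

The kernel in~\cite{HL} is the second moment matrix of $\varphi-\sqrt{2/\pi}\,\bone_N=\varphi-2\E\varphi$. Expanding the product shows that it equals our $H_\infty$. Since $\lambda_0\leq1/2$ and $\|X\|\geq1$, Theorem~\ref{thm:three} contains~\cite[Theorem 2.5]{HL}, which assumes $d_1\gtrsim(\|X\|^2/\lambda_0)^2N\log N$. As in~\cite{HL}, the positivity of $\lambda_0$ follows the argument of~\cite{DZPS19}. We replace covariance estimation by exposing the rows one at a time, a standard device that goes back to Koml\'os~\cite{K67}. For recent results on the rank of random feature matrices with more general activations, see~\cite{BRS26}.

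\section{Proofs}\label{s:proof}

\subsection{Unconstrained positive features}

\begin{proof}[\bf Proof of Theorem~\ref{thm:upfm}]
For a sample with output $z=W^\top h_{ki}$, put $t_{ki}=\frac Kr(Pz)_k$. Then
\begin{equation}\label{eq:loss}
\ell(z,e_k)\geq\phi(t_{ki}).
\end{equation}
Indeed, for cross-entropy, $t_{ki}$ is the average of $z_k-z_j$ over $j\neq k$, and Jensen's inequality gives $\sum_{j\neq k}e^{z_j-z_k}\geq(K-1)e^{-t_{ki}}$. For the $\ell_2$-loss, $t_{ki}=z_k$, and we have dropped the terms $z_j^2/2$ with $j\neq k$. The average of all the $t_{ki}$ is $t=\lag W,\bar HP\rag/r$, so the average loss is at least $\phi(t)$.

The matrix $G=\bar H^\top\bar H$ has nonnegative entries. The diagonal entries of $P$ equal $r/K$, and its other entries are nonpositive. Therefore
\begin{equation}\label{eq:gram}
\|\bar HP\|_F^2=\lag G,P\rag\leq\frac rK\|\bar H\|_F^2\leq\frac rN\|H\|_F^2,
\end{equation}
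and consequently
\begin{equation}\label{eq:chain}
R_N(W,H)\geq\phi(t)+\frac{\lambda_W}{2}\Big(\|W\|_F^2+\rho^2\|\bar HP\|_F^2\Big)\geq\phi(t)+\lambda_W\rho r|t|=\psi(t)\geq\psi(a).
\end{equation}
Pairs satisfying~\eqref{eq:min} exist because $D\geq K$. They have $W^\top H=aPY$ and give equality at every step.

A minimizer must therefore give equality at every step too. This forces $t=a\geq0$, and then $t_{ki}=a$ for all $k,i$ by strict convexity of $\phi$. The last inequality in~\eqref{eq:gram} gives $H=\bar HY$, and the second inequality in~\eqref{eq:chain} gives $W=\rho\bar HP$. Thus $W^\top h_{ki}=\rho PGe_k$. The matrix $G$ is diagonal, by equality in~\eqref{eq:gram} for cross-entropy and in~\eqref{eq:loss} for the $\ell_2$-loss. Finally, $a=t_{ki}=\rho G_{kk}$.
\end{proof}

\subsection{Two-layer networks}

\begin{proof}[\bf Proof of Proposition~\ref{prop:bounds}]
We bound the probability that~\eqref{eq:feas} is infeasible for a fixed $k$, and then multiply by $K$. It suffices to find $u\in\RR^d$ with
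\begin{equation}\label{eq:u}
Z_ku=0,\qquad\lag\mu_k,u\rag\geq0,\qquad X_j^\top u<0\quad(j\neq k).
\end{equation}
Indeed, since $d\geq n$, there is almost surely a $\beta$ with $X_k^\top\beta=\bone_n$. Then $(\beta+tu)/(1+t\lag\mu_k,u\rag)$ solves~\eqref{eq:feas} for large $t$. Fix a subspace $U$ of dimension $d-K=n+q$ that is orthogonal to all the means.

\medskip\noindent{\bf (i)} Let $w=w_k$ be as in~\eqref{eq:margin}. Let $u$ be the orthogonal projection of $w$ onto
\[
V=(U\oplus\RR w)\cap\ker Z_k,
\]
and put $B=\|u\|^2=\lag u,w\rag$. Then $u-Bw\in U$, so
\begin{equation}\label{eq:key}
\lag\mu_j,u\rag=B\lag\mu_j,w\rag\qquad\text{for every }j.
\end{equation}
In particular, the first two conditions in~\eqref{eq:u} hold.

By rotation invariance, $V$ is a uniformly random $(q+1)$-dimensional subspace of the $(n+q+1)$-dimensional space $U\oplus\RR w$. Hence $B$ is distributed as the sum of the first $q+1$ squared coordinates of a uniform unit vector in $\RR^{n+q+1}$. That is, $B\sim\mathrm{Beta}(\frac{q+1}{2},\frac n2)$.

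Condition on $Z_k$. By~\eqref{eq:key}, each of the $m$ variables $\lag x_{ji},u\rag$ with $j\neq k$ is normal with mean at most $-\gamma B$ and variance $\sigma^2B$. The normal tail bound and a union bound give
\[
\Pr\big(u\text{ violates~\eqref{eq:u}}\big)\leq m\,\E e^{-\gamma^2B/(2\sigma^2)}.
\]
Let $s=\lfloor\tau\rfloor$. We may assume $s\geq1$, since otherwise the claim is trivial. The definition of $\tau$ gives $q-2s\geq2sd\sigma^2/\gamma^2>0$, so the beta integral yields
\[
\E B^{-s}=\prod_{i=1}^s\frac{n+q+1-2i}{q+1-2i}\leq\Big(\frac{d}{q-2s}\Big)^s\leq\Big(\frac{\gamma^2}{2s\sigma^2}\Big)^s.
\]
Since $x^se^{-x}\leq(s/e)^s$ for $x>0$, we conclude that
\[
\E e^{-\gamma^2B/(2\sigma^2)}\leq\Big(\frac{2s\sigma^2}{e\gamma^2}\Big)^s\,\E B^{-s}\leq e^{-s}\leq e^{1-\tau}.
\]

\medskip\noindent{\bf (ii)} Condition on $Z_k$ and look for $u$ in $U\cap\ker Z_k$, which almost surely has dimension $q$. On this subspace,~\eqref{eq:u} says only that $Z_ju<0$ for all $j\neq k$. The $m$ rows of these matrices project to independent standard normal vectors of the subspace. By Lemma~\ref{lem:wendel}, the probability that no such $u$ exists is $\Pr(\Bin(m-1)\geq q)$.
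\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:gmm}]
For (a) and (d), we first identify a margin. In (a), the minimum-norm solution of $\Pi w=e_k-\bone_K$ lies in the span of the means and has norm at most $\sqrt{K-1}/\sigma_{\min}(\Pi)$. Normalizing it gives the margin $\gamma=\sigma_{\min}(\Pi)/\sqrt{K-1}$. In (d), let $j$ be the class other than $k$. Take $w_k$ along $-\mu_j$ if $\cos\theta\leq0$, and along the component of $-\mu_j$ orthogonal to $\mu_k$ otherwise. This gives the margin $\gamma=\kappa\min\{\|\mu_1\|,\|\mu_2\|\}$, which is positive by the hypothesis on $\sigma$.

Put $L=\log(Kn)$ in (a) and $L=\log n$ in (d). In both cases the hypotheses imply
\[
4L\,d\sigma^2/\gamma^2\leq(1-\eps)(d-n)\leq q-4L.
\]
Thus $\tau\geq2L$, and Proposition~\ref{prop:bounds}(i) gives $\delta\leq K(K-1)n\,e^{1-2L}$. This is at most $3/n$ in (a) and at most $6/n$ in (d).

The hypothesis of (b) reads $q\geq m/2+2\sqrt{m\log n}$. Proposition~\ref{prop:bounds}(ii) and the coin-tossing bound $\Pr(\Bin(m)\geq m/2+t)\leq e^{-2t^2/m}$ for $t\geq0$~\cite{H63} give
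\[
\delta\leq K\,\Pr(\Bin(m)\geq q)\leq Kn^{-8}.
\]

In (c), the map $X^\top:\RR^d\to\RR^N$ is almost surely onto, so~\eqref{eq:feas} is solvable for every $k$.
\end{proof}

\subsection{Three-layer networks}

This subsection is not used in the proof of the main theorem. It relies on the Gaussian Poincar\'e inequality: $\Var f(z)\leq\E\|\nabla f(z)\|^2$ for Lipschitz $f$ and $z\sim\mathcal N(0,I_d)$; see~\cite[Chapter 3]{BLM13}.

\begin{proof}[\bf Proof of Theorem~\ref{thm:three}]
Write $x_1,\dots,x_N$ for the columns of $X$. For a unit vector $v\in\RR^N$, let
\[
f(z)=\lag v,\varphi(z)\rag=\sum_iv_i\lag x_i,z\rag_+ .
\]
Choose $i$ with $v_i\neq0$, and a point of $x_i^\perp$ that lies on no other hyperplane $x_j^\perp$. At this point the $i$-th term is not differentiable, while all the others are. So the continuous function $f$ is not identically zero, and $v^\top H_\infty v=\E f^2>0$. This proves $\lambda_0>0$.

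Let $\alpha=\Pr(f(z)\neq0)$. The function $f$ is $\|X\|$-Lipschitz and piecewise linear, and $\nabla f=0$ almost everywhere on $\{f=0\}$. By Cauchy--Schwarz, $(\E f)^2\leq\alpha\,\E f^2$. Hence
\[
(1-\alpha)\lambda_0\leq(1-\alpha)\E f^2\leq\Var f\leq\E\|\nabla f\|^2\leq\alpha\|X\|^2,
\]
so $\alpha\geq p:=(1+\|X\|^2/\lambda_0)^{-1}$. Since $v$ was arbitrary, $\varphi(z)$ falls outside any given proper subspace of $\RR^N$ with probability at least $p$.

Up to a common scale, the rows of $(W_1^\top X)_+$ are independent copies of $\varphi(z)$. Let $c_l$ be the codimension of the span of the first $l$ rows. Put $M_l=2^{c_l}$ if $c_l>0$, and $M_l=0$ otherwise. The next row never increases $M_l$, and at least halves it with conditional probability at least $p$. Therefore
\[
\Pr(c_{d_1}>0)\leq\E M_{d_1}\leq2^N(1-p/2)^{d_1}\leq2^Ne^{-2N}\leq e^{-N}.\qedhere
\]
\end{proof}

\section{Appendix}

The following formula and the recursion behind it are classical~\cite{C65,W62}.

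\begin{lemma}[\bf Wendel's formula]\label{lem:wendel}
Let $m\geq1$ and $q\geq0$, and let $g_1,\dots,g_m$ be independent standard normal vectors in $\RR^q$. The probability $p_{m,q}$ that some $u$ satisfies $\lag g_i,u\rag<0$ for all $i$ equals $\Pr(\Bin(m-1)<q)$.
\end{lemma}
\begin{proof}
The cases $m=1$ and $q=0$ are immediate. Otherwise, consider the open convex set $S=\{u:\lag g_i,u\rag<0\text{ for all }i<m\}$. If $S$ is nonempty, it meets both open sides of the hyperplane $g_m^\perp$ when it meets that hyperplane, and exactly one side when it does not. So the number of sides it meets is
\[
\mathbf 1\{S\neq\emptyset\}+\mathbf 1\{S\cap g_m^\perp\neq\emptyset\}.
\]
By the symmetry $g_m\mapsto-g_m$, each side is met with probability $p_{m,q}$. Given $g_m$, the other vectors project to independent standard normal vectors of $g_m^\perp$. Taking expectations gives
\[
2p_{m,q}=p_{m-1,q}+p_{m-1,q-1}.
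\]
Conditioning on the last toss shows that $\Pr(\Bin(m-1)<q)$ obeys the same recursion.
\end{proof}

\end{document}
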